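\documentclass[12pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\Leb}{Leb}

\title[Finite-sample bias of quantile Zenga and D curves]{Finite-sample bias of quantile Zenga and D inequality curves: its sign, sharp bounds and P\'olya's area inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quantile versions $qZ$ and $qD$ of the Zenga and $D$ curves pair the poorer half of a population with the richer half in two different orders. We ask whether a sample understates the inequality which they measure. For the quantile Zenga index it always does on average, by concavity. For $qD$ the answer depends on the distribution. We prove that if the logarithm of income has a log-concave density, then the inverse of the empirical $qD$ curve is biased downward at every level and for every sample size $n$, by at most $1/(2n)$ for even $n$ and $1/n$ for odd $n$. The same holds for the quantile ratio index $qDI$, and the constants are optimal. This covers all Weibull, gamma, lognormal, Pareto and GB2 distributions. Among log-symmetric distributions we characterise those for which the bias of the inverse curve is never positive: the absolute deviation of log-income from its centre must have an increasing failure rate. The proofs express the expected inverse curve through areas of plane sets, to which P\'olya's inequality for lemniscates applies.
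\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Inequality curves built from ratios of quantiles need no moment assumptions and are little affected by outliers. Two such curves originate in the work of Prendergast and Staudte \cite{PS}. For a positive random variable $X$ with cumulative distribution function (cdf) $F$ and quantile function (qf) $Q(u)=\inf\{r:F(r)\ge u\}$, they are
\[
qZ(p)=1-\frac{Q(p/2)}{Q((1+p)/2)},\qquad
qD(p)=1-\frac{Q(p/2)}{Q(1-p/2)},\qquad p\in(0,1).
\]
Their integrals over $(0,1)$ are the indices $qZI$ and $qDI$. The latter is also called the quantile ratio index. Replacing $Q$ by the empirical qf of $n$ independent observations gives $qZ_n$, $qD_n$, $qZI_n$ and $qDI_n$.

Jokiel-Rokita and Pi\k{a}tek \cite{JP23} studied the consistency and asymptotic normality of these estimators, and related indices were considered by Brazauskas et al.\ \cite{BGZ}. Pi\k{a}tek \cite{Piatek} fitted parametric curves to the empirical ones by minimum distance (MD), and grouped data were treated in \cite{JP26}. The supplement of \cite{Piatek} contains a pattern which is not discussed there. It lists 72 simulated biases of index estimators computed from empirical or interpolated curves in the Weibull model, and 70 of them are negative. This raises the question which we study: \emph{do the empirical curves themselves understate inequality, and by how much?}

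For measures based on the mean, small-sample bias is a familiar subject. See Deltas \cite{Deltas} for the Gini index, Arnold and Villase\~nor \cite{AV} for the Lorenz curve, and \cite{Baydil,VS,VQ} for exact results under gamma distributions and their mixtures. For $qZ$ and $qD$ we know only of asymptotic theory and of simulations such as those in \cite{PS,Piatek}. The curve $qD_n$ is a function of the quasi-ranges of the logarithms of the observations. Classical work on quasi-ranges, for example \cite{Cadwell,Chu}, treats one or two of them at a time, whereas here all of them have to be averaged.

For $qZI$ the answer is simple. The index is concave in $F$, so $\E\,qZI_n\le qZI$ for every $F$ and $n$. The index $qDI$ is not concave, and its bias can be positive and of order $n^{-1/2}$. Our main result (Theorem \ref{thm:main}) shows that this does not happen in the usual income models. If $\log X$ has a log-concave density, then for every $n\geq2$
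\begin{equation}\label{eq:intro}
0\le qDI-\E\,qDI_n\le\delta_n,\qquad
\delta_n=\begin{cases}1/(2n),& n\text{ even},\\ 1/n,& n\text{ odd}.\end{cases}
\end{equation}
In fact these bounds hold for the inverse of the curve at each level separately. For log-symmetric distributions we find a necessary and sufficient condition for the bias of the inverse curve to be nonpositive (Theorem \ref{thm:sym}). The main tool is an identity (Lemma \ref{lem:area}) which turns the sum of the distributions of all quasi-ranges into an integral of areas in the complex plane.

Section \ref{sec:def} introduces the inverse curve and the notation. Section \ref{sec:prop} contains the general results and their proofs. In Section \ref{sec:weibull} they are applied to the Weibull distribution and other income models. We close with a short summary and the limitations of the results.

\section{Inverse of the empirical curve}\label{sec:def}

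Throughout, $n\ge2$ and $X_{(1)}\le\dots\le X_{(n)}$ is the ordered sample. For $p/2\in((i-1)/n,i/n)$ we have $qD_n(p)=1-X_{(i)}/X_{(n+1-i)}$. Since this is a step function, its bias at a fixed $p$ has no constant sign. For example, for a Weibull sample of even size, $\E\,qD_n(p)$ is a constant from $(0,1)$ near each end of the interval, while $qD(p)$ runs from $1$ to $0$.

We therefore compare the curves horizontally. Both are nonincreasing, and their inverses are
\begin{align*}
\ell(z)&=\Leb\{p\in(0,1):qD(p)>z\},\\
\ell_n(z)&=\frac2n\,\#\Bigl\{i\le n/2:\ 1-\frac{X_{(i)}}{X_{(n+1-i)}}>z\Bigr\},\qquad z\in[0,1).
\end{align*}
If the poorest person is paired with the richest, the second poorest with the second richest and so on, then $\ell(z)$ is the share of people in pairs with a relative income gap above $z$. Clearly
\begin{equation}\label{eq:index}
qDI=\int_0^1\ell(z)\,dz,\qquad qDI_n=\int_0^1\ell_n(z)\,dz .
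\end{equation}

Let $Y=\log X$ have cdf $G$ and qf $h=\log Q$. Following D\"umbgen et al.\ \cite{DKW}, a continuous cdf $G$ is called \emph{bi-log-concave} if $\log G$ and $\log(1-G)$ are concave. Every distribution with a log-concave density has this property \cite{BB}, and so do some multimodal distributions \cite{DKW}. A bi-log-concave $G$ is strictly increasing on $\{0<G<1\}$, so $h$ is then continuous and strictly increasing.

For a fixed level $z\in[0,1)$ we write
\[
t=-\log(1-z),\qquad x=\ell(z)/2,
\]
and define
\[
\Delta=\{(a,c):a,c>0,\ a+c<1\},\qquad
\Omega=\{(a,c)\in\Delta:\ h(1-c)-h(a)>t\}.
\]
A point of $\Omega$ stays in $\Omega$ when its coordinates are decreased to smaller positive values. Moreover, $(p/2,p/2)\in\Omega$ if and only if $qD(p)>z$. Hence
\begin{equation}\label{eq:squares}
(0,x)^2\subset\Omega,\qquad \Omega\cap(x,\infty)^2=\emptyset .
\end{equation}

With a Borel set $A\subset\Delta$ we associate the function
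\[
S_A(v)=\frac1\pi\area\bigl\{\zeta\in\mathbb C:\ \bigl(|\zeta|^2,|\zeta-\sqrt{1-v}|^2\bigr)\in A\bigr\},\qquad v\in[-1,1].
\]
It is monotone in $A$. We will need it for the triangles
\[
H_\alpha=\{(a,c):a,c>0,\ \alpha a+(1-\alpha)c<x\},\qquad 0<\alpha<1 .
\]
The identity
\begin{equation}\label{eq:disc}
\alpha|\zeta|^2+(1-\alpha)|\zeta-\xi|^2=|\zeta-(1-\alpha)\xi|^2+\alpha(1-\alpha)|\xi|^2
\end{equation}
shows that triangles of this form correspond to discs, up to two points. In particular, if $H_\alpha\subset\Delta$, then
\begin{equation}\label{eq:triangle}
S_{H_\alpha}(v)=\bigl(x-\alpha(1-\alpha)(1-v)\bigr)_+,\qquad S_\Delta(v)=\frac{1+v}{4}.
\end{equation}

\section{Properties of the estimators}\label{sec:prop}

\subsection{Bounds for the bias of the \texorpdfstring{$qD$}{qD} curve}

Let $U_{(1)}<\dots<U_{(n)}$ be the order statistics of a uniform sample on $(0,1)$. The first lemma needs no assumption on $F$.

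\begin{lemma}\label{lem:area}
For every Borel set $A\subset\Delta$,
\begin{equation}\label{eq:area}
\sum_{i\le n/2}\Prob\bigl((U_{(i)},1-U_{(n+1-i)})\in A\bigr)=n(n-1)\int_{-1}^1v^{n-2}S_A(v)\,dv .
\end{equation}
Consequently,
\begin{equation}\label{eq:mean}
\E\,\ell_n(z)=2(n-1)\int_{-1}^1v^{n-2}S_\Omega(v)\,dv .
\end{equation}
\end{lemma}

\begin{proof}
Put $j=i-1$. The sum of the densities of the vectors $(U_{(i)},1-U_{(n+1-i)})$ at $(a,c)\in\Delta$ is
\begin{multline*}
\sum_{0\le 2j\le n-2}\frac{n!}{j!\,j!\,(n-2-2j)!}(ac)^j(1-a-c)^{n-2-2j}\\
=\frac{n(n-1)}{2\pi}\int_0^{2\pi}\bigl(1-a-c+2\sqrt{ac}\cos\vartheta\bigr)^{n-2}\,d\vartheta .
\end{multline*}
This is a form of Laplace's integral for Legendre polynomials. To check it, write $2\cos\vartheta=e^{\mathrm i\vartheta}+e^{-\mathrm i\vartheta}$ and take the constant term of the trinomial expansion.

Let $\zeta$ and $\zeta'$ be complex numbers with moduli $\sqrt a$ and $\sqrt c$ whose arguments differ by $\vartheta$. The expression in brackets equals $1-|\zeta-\zeta'|^2$. If $\zeta=\sqrt a\,e^{\mathrm i\varphi}$, then $da\,d\varphi/(2\pi)=d^2\zeta/\pi$, where $d^2\zeta$ is the area element. Thus the left-hand side of \eqref{eq:area} is
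\[
\frac{n(n-1)}{\pi^2}\iint \mathbf 1_A(|\zeta|^2,|\zeta'|^2)\bigl(1-|\zeta-\zeta'|^2\bigr)^{n-2}\,d^2\zeta\,d^2\zeta' .
\]
Substitute $\xi=\zeta-\zeta'$ and $v=1-|\xi|^2$. We have $v>-1$, because $|\xi|^2\le2(a+c)<2$. By rotation invariance, the integral of the indicator over $\zeta$ equals $\pi S_A(v)$. Integration over the argument of $\xi$ turns $d^2\xi/\pi$ into $dv$, which proves \eqref{eq:area}. Formula \eqref{eq:mean} follows from the representation $\log X_{(i)}=h(U_{(i)})$.
\end{proof}

We will repeatedly use
\begin{equation}\label{eq:beta}
(n-1)\int_0^1v^{n-2}\,dv=1,\qquad (n-1)\int_0^1v^{n-2}(1-v)\,dv=\frac1n .
\end{equation}

In the next three lemmas $G$ is bi-log-concave, $t>0$ and $x>0$. By continuity of $h$ we then have $x<1/2$ and
\begin{equation}\label{eq:level}
h(1-x)-h(x)=t .
\end{equation}
We need P\'olya's inequality \cite{Polya} (see also \cite[Chapter 5]{Ransford}): \emph{if $W$ is a monic complex polynomial of degree $N\geq1$ and $r>0$, then the set $\{\zeta:|W(\zeta)|\le r^N\}$ has area at most $\pi r^2$.}

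\begin{lemma}\label{lem:polya}
We have $S_\Omega(v)\le x$ for all $v\in[-1,1]$.
\end{lemma}

\begin{proof}
The function $s\mapsto h(e^s)$ is the inverse of $\log G$, so it is convex and strictly increasing. The same holds for $s\mapsto-h(1-e^s)$, by concavity of $\log(1-G)$. Supporting lines at $s=\log x$ give $\lambda_1,\lambda_2>0$ such that
\[
h(a)-h(x)\ge\lambda_1\log(a/x),\qquad h(1-x)-h(1-c)\ge\lambda_2\log(c/x).
\]
By \eqref{eq:level}, the sum of the left-hand sides is negative on $\Omega$. Hence $a^\alpha c^{1-\alpha}<x$ on $\Omega$, where $\alpha=\lambda_1/(\lambda_1+\lambda_2)$. With $\xi=\sqrt{1-v}$ we obtain
\[
\pi S_\Omega(v)\le\area\bigl\{\zeta:|\zeta|^{\alpha}|\zeta-\xi|^{1-\alpha}<\sqrt x\bigr\}.
\]
If $\alpha=j/N$ is rational, P\'olya's inequality for $W(\zeta)=\zeta^j(\zeta-\xi)^{N-j}$ bounds this area by $\pi x$. For other $\alpha$, take rational exponents converging to $\alpha$. Each point of the set lies in all but finitely many of the approximating sets, so Fatou's lemma gives the same bound.
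\end{proof}

This will settle the sign of the bias for odd $n$, when negative values of $v$ enter \eqref{eq:mean} with a negative weight. For even $n$ their weight is positive, and a second bound is needed.

\begin{lemma}\label{lem:dart}
Let $k=x/(1-x)$ and $V=H_x\cup H_{1-x}$. Then
\begin{enumerate}
\item[(i)] $\Omega\subset V\subset\Delta$;
\item[(ii)] $\int_{-1}^1S_V(v)\,dv=x$;
\item[(iii)] $S_V$ vanishes on $[-1,-k]$ and is concave on $(-k,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The two triangles are given by $c<k(1-a)$ and $a<k(1-c)$. They lie in $\Delta$ because $k<1$, and they contain $(0,x)^2$. Let $(a,c)\in\Omega$ with $a\ge x$, and write $\bar G=1-G$. Since $\log\bar G$ is concave, the ratio $\bar G(y+t)/\bar G(y)$ is nonincreasing in $y$. Therefore
\[
\frac{c}{1-a}<\frac{\bar G(h(a)+t)}{\bar G(h(a))}\le\frac{\bar G(h(x)+t)}{\bar G(h(x))}=k,
\]
where the last step uses \eqref{eq:level}. If $c\ge x$, the same argument for $-Y$ gives $a<k(1-c)$.

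(ii) The set $V$ is the quadrilateral with vertices $(0,0)$, $(1,0)$, $(x,x)$, $(0,1)$, and its area is $x$. For $n=2$ the left-hand side of \eqref{eq:area} is twice the area of $A$, which gives the claim.

(iii) By \eqref{eq:disc}, $\pi S_V(v)$ is the area of the union of two discs of radius $R$ with centres $2d$ apart, where
\[
R^2=x(1-x)(k+v),\qquad d^2=(1/2-x)^2(1-v).
\]
For $v\le-k$ the discs are empty. For $v>-k$ the area of the union is
\[
\pi R^2+4\int_0^d\sqrt{(R^2-u^2)_+}\,du=R^2\gamma(d^2/R^2),
\]
where $\gamma(s)=\pi+4\int_0^{\sqrt s}\sqrt{(1-u^2)_+}\,du$. The derivative $\gamma'(s)=2\sqrt{(1/s-1)_+}$ is nonincreasing, so $\gamma$ is concave. Its perspective $R^2\gamma(d^2/R^2)$ is therefore jointly concave in $(R^2,d^2)$. Both arguments are affine in $v$.
\end{proof}

\begin{lemma}\label{lem:inner}
If $Y$ has a log-concave density, then $S_\Omega(v)\ge x-(1-v)/4$ for all $v\in[-1,1]$.
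\end{lemma}

\begin{proof}
Let $g$ be the density and put $\psi(a)=1-G(h(a)+t)$ for $a\in(0,1)$. Then $\Omega=\{(a,c):0<a<1,\ 0<c<\psi(a)\}$ and $\psi(x)=x$. For $a<a'$,
\[
\psi(a)-\psi(a')=\int_a^{a'}\frac{g(h(u)+t)}{g(h(u))}\,du .
\]
The integrand is nonincreasing by log-concavity, so $\psi$ is convex. Let $x-\kappa(a-x)$ be a supporting line at $x$. Since $\psi(a)\le1-a$, the line is nonpositive at $a=1$. Hence $\kappa>0$, and every point of the open positive quadrant below the line belongs to $\Omega$. This means that $H_\alpha\subset\Omega$ for $\alpha=\kappa/(1+\kappa)$. Now apply \eqref{eq:triangle} and $\alpha(1-\alpha)\le1/4$.
\end{proof}

We can now prove the main result. Recall that $\delta_n$ is defined in \eqref{eq:intro}.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $z\in[0,1)$.
\begin{enumerate}
\item[(a)] If the cdf of $\log X$ is bi-log-concave, then $\E\,\ell_n(z)\le\ell(z)$.
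\item[(b)] If $\log X$ has a log-concave density, then $0\le\ell(z)-\E\,\ell_n(z)\le\delta_n$.
\item[(c)] If $\log X$ is uniform on an interval, then for every $n$ the bound $\delta_n$ is attained at some level $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $z=0$, then $\ell(z)=1$ and $\ell_n(z)=2\lfloor n/2\rfloor/n$ almost surely. If $x=0$, then $\Omega$ is empty by \eqref{eq:squares}, so $\ell_n(z)=\ell(z)=0$. Parts (a) and (b) hold in both cases, so for their proof let $t>0$ and $x>0$.

(a) For odd $n$, formulas \eqref{eq:mean} and \eqref{eq:beta} and Lemma \ref{lem:polya} give
\[
\E\,\ell_n(z)\le2(n-1)\int_0^1v^{n-2}S_\Omega(v)\,dv\le2x=\ell(z).
\]
For even $n$ define
\[
T(v)=\begin{cases}S_V(v)+S_V(-v),&0<v<k,\\ \min\{x,S_V(v)\},&k\le v<1.\end{cases}
\]
By Lemmas \ref{lem:polya} and \ref{lem:dart},
\[
S_\Omega(v)+S_\Omega(-v)\le T(v),\qquad \int_0^1T(v)\,dv\le\int_{-1}^1S_V(v)\,dv=x .
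\]
The function $S_V(v)+S_V(-v)$ is even and concave on $(-k,k)$, so $T$ is nonincreasing on $(0,k)$. Also $T\le x$ on $[k,1)$. Hence there is $v_0\in[0,k]$ such that $T\ge x$ on $(0,v_0)$ and $T\le x$ on $(v_0,1)$. It follows that, with the convention $0^0=1$,
\[
\int_0^1v^{n-2}\bigl(T(v)-x\bigr)\,dv\le v_0^{\,n-2}\int_0^1\bigl(T(v)-x\bigr)\,dv\le0 .
\]
Together with \eqref{eq:mean} and \eqref{eq:beta}, this gives $\E\,\ell_n(z)\le2x$.

(b) The first inequality follows from (a). By Lemma \ref{lem:inner} and \eqref{eq:beta}, the interval $[0,1]$ contributes at least $2x-1/(2n)$ to \eqref{eq:mean}. For even $n$, the contribution of $[-1,0]$ is nonnegative. For odd $n$ it is at least $-1/(2n)$, since $S_\Omega(-v)\le S_\Delta(-v)=(1-v)/4$.

(c) Here $h$ is affine, so $\Omega=H_{1/2}$. Inserting \eqref{eq:triangle} into \eqref{eq:mean} yields
\[
\ell(z)-\E\,\ell_n(z)=\frac{1-(1-2\ell(z))^n}{2n}.
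\]
Choose $z$ with $\ell(z)=1/2$ for even $n$, and $z=0$ for odd $n$.
\end{proof}

\begin{corollary}\label{cor:index}
Let the cdf of $\log X$ be bi-log-concave. For every continuous nondecreasing function $\phi$ on $[0,1]$ and every $p\in(0,1]$,
\[
\E\int_0^p\phi(qD_n(u))\,du\le\int_0^p\phi(qD(u))\,du .
\]
In particular, $\E\,qDI_n\le qDI$. If $\log X$ has a log-concave density, then \eqref{eq:intro} holds.
\end{corollary}

\begin{proof}
As $qD$ is nonincreasing, the right-hand side equals $p\phi(0)+\int_0^1\min\{p,\ell(z)\}\,d\phi(z)$. The same formula holds for $qD_n$ and $\ell_n$. By Jensen's inequality and Theorem \ref{thm:main}(a), $\E\min\{p,\ell_n(z)\}\le\min\{p,\ell(z)\}$. The last claim follows from \eqref{eq:index} and Theorem \ref{thm:main}(b).
\end{proof}

\begin{remark}
Theorem \ref{thm:main}(a) is a general fact about quasi-ranges. Let $Y_{(1)}\le\dots\le Y_{(n)}$ be an ordered sample from a bi-log-concave cdf $G$. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of the sample, and let $U$ be uniform on $(0,1)$. Then $|Y_{(n+1-I)}-Y_{(I)}|$ is stochastically smaller than $|G^{-1}(1-U)-G^{-1}(U)|$.
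\end{remark}

\begin{remark}\label{rem:three}
Without a shape assumption, both the sign and the order of the bias can change. Let $X$ take the values $1/2$, $1$, $2$ with probabilities $1/4$, $1/2$, $1/4$, so that $qDI=3/8$. Let $N_-$ and $N_+$ count the observations equal to $1/2$ and $2$. Outside an event of exponentially small probability both are less than $n/2$, and then
\[
qDI_n=\frac{3(N_-+N_+)+|N_--N_+|}{4n}.
\]
By the central limit theorem, $\E\,qDI_n-qDI\sim1/(4\sqrt{\pi n})$.
\end{remark}

\subsection{Log-symmetric distributions}

To obtain a converse of Theorem \ref{thm:main}, we relate the bias in large samples to the curvature of the boundary of $\Omega$ at $(x,x)$. From now on $G$ is again arbitrary. For $\lambda_1,\lambda_2>0$ and $\mu_1,\mu_2\in\mathbb R$ put $s_1=\log(a/x)$, $s_2=\log(c/x)$ and
\begin{equation}\label{eq:b}
\Psi(a,c)=\lambda_1s_1+\lambda_2s_2+\frac{\mu_1s_1^2+\mu_2s_2^2}{2},\qquad
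b=\frac{\mu_1\lambda_2^2+\mu_2\lambda_1^2}{(\lambda_1+\lambda_2)^3}.
\end{equation}

\begin{lemma}\label{lem:local}
Let $0<x<1/2$. If $\{\Psi<0\}\subset\Omega$ in a neighbourhood of $(x,x)$, then
\[
\limsup_{n\to\infty}n\bigl(\ell(z)-\E\,\ell_n(z)\bigr)\le2b .
\]
If $\Omega\subset\{\Psi<0\}$ in a neighbourhood of $(x,x)$, then the lower limit of this sequence is at least $2b$.
\end{lemma}

\begin{proof}
Multiplying $\Psi$ by a positive constant does not change $b$, so assume $\lambda_1+\lambda_2=1$. Let $v$ be close to $1$. Put $\varepsilon=\sqrt{(1-v)/x}$ and use the coordinates
\[
\zeta=\sqrt x\,(re^{\mathrm i\vartheta}+\lambda_2\varepsilon),\qquad
\zeta-\sqrt{1-v}=\sqrt x\,(re^{\mathrm i\vartheta}-\lambda_1\varepsilon).
\]
Let $a$ and $c$ be the squared moduli of these two numbers. By \eqref{eq:squares}, $(a,c)\in\Omega$ if $r<1-\varepsilon$ (apart from two values of $\zeta$), and $(a,c)\notin\Omega$ if $r>1+\varepsilon$.

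In the annulus $|r-1|\le\varepsilon$, the point $(a,c)$ is within $O(\varepsilon)$ of $(x,x)$. With $u=\log r^2=O(\varepsilon)$ we have there, uniformly,
\begin{align*}
s_1&=u+2\lambda_2\varepsilon r^{-1}\cos\vartheta-\lambda_2^2\varepsilon^2\cos2\vartheta+O(\varepsilon^3),\\
s_2&=u-2\lambda_1\varepsilon r^{-1}\cos\vartheta-\lambda_1^2\varepsilon^2\cos2\vartheta+O(\varepsilon^3).
\end{align*}
Therefore
\[
\Psi=u\,(1+O(\varepsilon))-\varepsilon^2m(\vartheta)+O(\varepsilon^3),\qquad
m(\vartheta)=\lambda_1\lambda_2\cos2\vartheta-2b\cos^2\vartheta .
\]
So there is a constant $C$ such that, in the annulus, $\Psi<0$ if $r^2<1+\varepsilon^2m(\vartheta)-C\varepsilon^3$ and $\Psi>0$ if $r^2>1+\varepsilon^2m(\vartheta)+C\varepsilon^3$. The mean value of $m$ is $-b$. Under the first assumption, integration in polar coordinates gives
\[
S_\Omega(v)\ge x-b(1-v)-C'(1-v)^{3/2}.
\]
Under the second it gives $S_\Omega(v)\le x-b(1-v)+C'(1-v)^{3/2}$. As $S_\Omega$ is bounded, we may enlarge $C'$ so that the relevant estimate holds on all of $[0,1]$. The term with $C'$ contributes $O(n^{-3/2})$ to \eqref{eq:mean}.

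It remains to consider negative $v$. On $\Omega$ we have $\min\{a,c\}\le x$ and $a+c<1$, hence $(\sqrt a+\sqrt c)^2\le1+2\sqrt{x(1-x)}$. Thus $S_\Omega(v)=0$ for $v<-2\sqrt{x(1-x)}$. Since $x<1/2$, the contribution of $[-1,0]$ to \eqref{eq:mean} is exponentially small. Both claims now follow from \eqref{eq:beta}.
\end{proof}

Suppose that $Y=\log X$ is symmetric about some point. The curves are scale invariant, so we take this point to be $0$. Let $\omega(s)$, $s>0$, be the quantile of $|Y|$ of order $1-e^{-s}$. The function $\omega$ is nonnegative, nondecreasing and left-continuous. It is the generalised inverse of the cumulative hazard of $|Y|$, so its concavity means that $|Y|$ has an increasing failure rate. For $0<u<1/2$, symmetry gives
\begin{equation}\label{eq:sym}
h(1-u)=\omega(-\log2u),\qquad -h(u)\ge\omega(-\log2u),
\end{equation}
with equality in the second relation except at countably many points. Hence
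\begin{equation}\label{eq:symell}
\ell(z)=e^{-s_0},\qquad s_0=\sup\{s>0:2\omega(s)\le t\},
\end{equation}
where $\sup\emptyset=0$. The next theorem needs no continuity or smoothness.

\begin{theorem}\label{thm:sym}
If $\log X$ is symmetric, the following conditions are equivalent:
\begin{enumerate}
\item[(a)] $\E\,\ell_n(z)\le\ell(z)$ for all $z\in[0,1)$ and all $n\ge2$;
\item[(b)] for each $z\in[0,1)$, $\E\,\ell_n(z)\le\ell(z)$ for infinitely many $n$;
\item[(c)] $\omega$ is concave on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

Assume (c), and extend $\omega$ to an odd function on $\mathbb R$. We can write $Y_{(i)}=\omega(L_{(i)})$, where $L_{(i)}$ are the order statistics of a sample from the Laplace density $e^{-|y|}/2$. For nonzero $l<l'$ we have
\begin{equation}\label{eq:gap}
\omega(l')-\omega(l)\le2\omega\bigl((l'-l)/2\bigr).
\end{equation}
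If $l<0<l'$, this is concavity. If the signs agree, it follows by applying twice the subadditivity of the nonnegative concave function $\omega$ on $(0,\infty)$.

Let $s_0$ be as in \eqref{eq:symell}. By \eqref{eq:gap}, $Y_{(n+1-i)}-Y_{(i)}>t$ implies $L_{(n+1-i)}-L_{(i)}\ge2s_0$. If $s_0=\infty$, then $\ell_n(z)=0$, and if $s_0=0$, then $\ell(z)=1$. Otherwise, apply Theorem \ref{thm:main}(a) to the Laplace distribution with threshold $2s_0$. It gives $\E\,\ell_n(z)\le e^{-s_0}=\ell(z)$. Thus (c) implies (a).

Now assume that (c) fails. Then $\omega$ lies strictly below its chord $\chi$ at some point of an interval $[s_-,s_+]\subset(0,\infty)$. For small $\eta>0$ the function
\[
\omega(s)-\chi(s)+\tfrac\eta2(s-s_-)(s_+-s)
\]
vanishes at the endpoints and is negative somewhere. It is lower semicontinuous, so it has a minimum at an interior point $s_*$. Hence, for some $\lambda\in\mathbb R$ and all $s$ near $s_*$,
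\begin{equation}\label{eq:parabola}
\omega(s)\ge\omega(s_*)+\lambda(s-s_*)+\tfrac\eta2(s-s_*)^2 .
\end{equation}
Taking $s<s_*$ and using monotonicity, we get $\lambda>0$. Thus $\omega(s)>\omega(s_*)$ for $s>s_*$.

Choose $z$ so that $t=2\omega(s_*)$. By \eqref{eq:symell}, $x=e^{-s_*}/2\in(0,1/2)$. For $(a,c)$ near $(x,x)$, relations \eqref{eq:sym} and \eqref{eq:parabola} give
\[
h(1-c)-h(a)\ge\omega(s_*-s_1)+\omega(s_*-s_2)\ge t-\Psi(a,c),
\]
where $\lambda_1=\lambda_2=\lambda$ and $\mu_1=\mu_2=-\eta$. Lemma \ref{lem:local} applies with $b=-\eta/(4\lambda)$, and so
\begin{equation}\label{eq:up}
\liminf_{n\to\infty}n\bigl(\E\,\ell_n(z)-\ell(z)\bigr)\ge\frac{\eta}{2\lambda}>0 .
\end{equation}
Hence (b) fails.
\end{proof}

The Laplace distribution, for which $\omega$ is linear, is a boundary case. On its other side the index itself is overestimated.

\begin{corollary}\label{cor:up}
Let $\log X$ be symmetric, and let $\omega$ be twice continuously differentiable on $(0,\infty)$, with $\omega(0+)=0$ and $\omega''>0$. Then $\E\,qDI_n>qDI$ for all sufficiently large $n$.
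\end{corollary}

\begin{proof}
Now $\omega$ is convex and superadditive on $(0,\infty)$, so \eqref{eq:gap} is reversed. It is also an increasing bijection of $(0,\infty)$. For $z\in(0,1)$ let $2\omega(s_*)=t$. Then $L_{(n+1-i)}-L_{(i)}>2s_*$ implies $Y_{(n+1-i)}-Y_{(i)}>t$. Theorem \ref{thm:main}(b) for the Laplace distribution therefore gives $n(\E\,\ell_n(z)-\ell(z))\ge-1$. Moreover, \eqref{eq:parabola} holds with $\lambda=\omega'(s_*)$ and $\eta=\omega''(s_*)/2$, so \eqref{eq:up} holds for every $z\in(0,1)$. The claim follows from \eqref{eq:index} and Fatou's lemma.
\end{proof}

For example, the corollary applies when $\Prob(|Y|>y)=(1+y/\nu)^{-\nu}$ with $\nu>0$, since then $\omega(s)=\nu(e^{s/\nu}-1)$. These distributions converge to the Laplace distribution as $\nu\to\infty$.

\subsection{The quantile Zenga index}

For $qZI$ no shape assumption is needed. The pairing of the quantiles of orders $u$ and $u+1/2$ is known in optimal transport, where it is the optimal coupling of a distribution with itself for convex decreasing costs of the distance (Seidl \cite{Seidl}, Colombo et al.\ \cite{CDD}). Applied to $\log X$ with the cost $e^{-|y-y'|}$, this explains the concavity stated below. We give a short direct proof.

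\begin{theorem}\label{thm:zenga}
The index $qZI$ is a concave function of $F$. For every nondegenerate distribution on $(0,\infty)$, all $n\geq 2$ and all $m\ge1$,
\[
\E\,qZI_n\le\E\,qZI_{n+1}<qZI,\qquad \E\,qZI_{2m}=\E\,qZI_{2m+1}.
\]
\end{theorem}

\begin{proof}
For $0<u<1/2$ write
\[
\frac{Q(u)}{Q(u+1/2)}=\int_0^{Q(u)}\int_{Q(u+1/2)}^\infty\frac{ds\,dr}{s^2}.
\]
The conditions $r<Q(u)$ and $Q(u+1/2)\le s$ mean that $F(r)<u\le F(s)-1/2$. Integrating over $u$, we obtain
\[
1-qZI=\iint_{0<r<s}\bigl(2[F(s)-F(r)]-1\bigr)_+\,\frac{dr\,ds}{s^2}.
\]
The function $w\mapsto(2w-1)_+$ is convex, so $qZI$ is concave. The empirical cdf is unbiased, so $\E\,qZI_n\le qZI$ by Jensen's inequality. The inequality between the integrands is strict whenever $0<F(s)-F(r)<1$. For a nondegenerate $F$, such pairs $(r,s)$ form a set of positive measure.

The empirical cdf of $n+1$ observations is the average of the $n+1$ empirical cdfs obtained by deleting one of them. Concavity gives $\E\,qZI_n\le\E\,qZI_{n+1}$. Let $n=2m$, and suppose that $N$ of the $2m+1$ observations lie in $(r,s]$. After a deletion, the proportion in $(r,s]$ is $N/(2m)$ or $(N-1)/(2m)$. These numbers are both at least $1/2$ or both at most $1/2$. The function $(2w-1)_+$ is affine between them, so equality holds.
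\end{proof}

\begin{remark}
Theorem \ref{thm:main}(a) has no counterpart for $qZ$ at each level. If $\log X$ is uniform on $(0,1)$, then $qZ$ is constant and equal to $1-e^{-1/2}$, while $qZ_2$ exceeds this value with probability $1/4$. Conversely, Remark \ref{rem:three} shows that $qDI$ is not concave in $F$.
\end{remark}

\section{Weibull distribution and other income models}\label{sec:weibull}

\subsection{Models covered by the bounds}

By scale invariance we set all scale parameters equal to $1$. For the Weibull distribution with shape $\beta>0$, the density of $\log X$ is $\beta\exp(\beta y-e^{\beta y})$. It is log-concave for every $\beta$, including the heavy-tailed case $\beta<1$. For the generalised gamma distribution and the generalised beta distribution of the second kind (GB2), the log-densities of $\log X$ are, up to additive constants,
\[
\beta\kappa_1y-e^{\beta y}\qquad\text{and}\qquad \beta\kappa_1y-(\kappa_1+\kappa_2)\log(1+e^{\beta y}),
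\]
where $\beta,\kappa_1,\kappa_2>0$. Both are concave. In the lognormal and Pareto models, $\log X$ is normal and exponential, respectively. Hence Theorem \ref{thm:main}(b) and \eqref{eq:intro} hold for all parameter values in these families. They include the gamma, Dagum, Singh--Maddala, log-logistic and Lomax distributions, whether or not the mean is finite.

For the sample sizes $30$, $100$ and $500$ used in \cite{Piatek}, the bias of $qDI_n$ is thus nonpositive and at least $-0.0167$, $-0.005$ and $-0.001$, respectively. The biases simulated there for $\beta=0.5$ are $-0.0105$, $-0.0031$ and $-0.00065$. They refer to the estimator with interpolated (Hyndman--Fan) quantiles, so the comparison is only indicative.

\subsection{Leading term of the bias}

In the Weibull model the limit of the scaled bias is explicit. For $0<x\le1/2$ let
\[
b_W(x)=\frac{x(1-x)\,\log x\,\log^2(1-x)}{\bigl[x\log x+(1-x)\log(1-x)\bigr]^3}.
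\]

\begin{corollary}\label{cor:weibull}
For the Weibull distribution and every $z\in(0,1)$,
\begin{align*}
\lim_{n\to\infty}n\bigl(\ell(z)-\E\,\ell_n(z)\bigr)&=2b_W\bigl(\ell(z)/2\bigr),\\
\lim_{n\to\infty}n\bigl(qDI-\E\,qDI_n\bigr)&=2\int_0^1b_W\bigl(\ell(z)/2\bigr)\,dz .
\end{align*}
Neither of the constants $1/2$ and $1$ in \eqref{eq:intro} can be decreased, even within the Weibull family.
\end{corollary}

\begin{proof}
Here $h(u)=\beta^{-1}\log(-\log(1-u))$, $0<x<1/2$, and \eqref{eq:level} holds. Near $(x,x)$, the set $\Omega$ is given by
\[
\beta\bigl[h(xe^{s_1})-h(x)\bigr]+\beta\bigl[h(1-x)-h(1-xe^{s_2})\bigr]<0 .
\]
By Taylor's formula the left-hand side is $\Psi+o(s_1^2+s_2^2)$, with
\[
\lambda_1=\frac{-x}{(1-x)\log(1-x)},\quad \lambda_2=\frac{-1}{\log x},\quad
\mu_1=\frac{\lambda_1}{1-x}-\lambda_1^2,\quad \mu_2=\lambda_2^2 .
\]
Formula \eqref{eq:b} gives
\[
b=\frac{\lambda_1\lambda_2^2}{(1-x)(\lambda_1+\lambda_2)^3}=b_W(x).
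\]
Apply the first part of Lemma \ref{lem:local} with $\mu_i+\eta$ in place of $\mu_i$, the second part with $\mu_i-\eta$, and let $\eta\downarrow0$. This proves the first limit. By Theorem \ref{thm:main}(b) the sequence lies in $[0,1]$, so the second limit follows from \eqref{eq:index} by dominated convergence.

As $\beta\to0$, we have $\ell(z)\to1$ for each $z<1$. Since $b_W(1/2)=1/4$, the second limit tends to $1/2$. So no smaller constant is valid for all even $n$. For a fixed odd $n$, we have $qDI_n\le1-1/n$, while $qDI\to1$ as $\beta\to0$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The empirical quantile Zenga index understates inequality on average for every nondegenerate distribution. For the $qD$ curve the direction of the bias depends on the shape of the distribution of $\log X$. In the standard income models, the inverse curve and the index are biased downward at every sample size, by at most $\delta_n$. In particular, $qDI_n+\delta_n/2$ has absolute bias at most $\delta_n/2$ in all these models, and no parameter has to be estimated for this correction. For log-symmetric distributions, an increasing failure rate of the absolute deviation of $\log X$ is exactly the condition under which the inverse curve is never overestimated on average.

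For asymmetric distributions we have only a sufficient condition, and the bound $\delta_n$ was proved for log-concave densities rather than for all bi-log-concave cdfs. The results concern the empirical curves themselves. They do not determine the sign of the bias of the interpolated and MD estimators of \cite{Piatek}.

\end{document}
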